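# Policy refinement without similarity relations: the worst-case size of finite abstractions of stable, finitely labelled Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask how many states a finite abstraction needs in order to deliver, in both directions, the policy refinement guarantee of Haesaert, Soudjani and Abate. The models are stable systems on $\mathbb R^n$ with smooth drift, non-degenerate Gaussian noise, and finitely many inputs and output labels. We show that $(\sqrt N/\gamma)^{2n/(n+3)+o(1)}$ states suffice to reproduce the attainable output laws over $N$ steps within total variation $\gamma$, under every time-dependent restriction of the inputs. For an explicit two-input system this size is optimal, up to the $o(1)$, among abstractions with the same inputs and the same guarantee. For that system, certifying the error $\gamma$ through $\epsilon,\delta$-approximate simulation relations in both directions takes $\Omega((N/\gamma)^n)$ states. When restrictions of the inputs are not considered, we prove optimality of the exponent of $\gamma$ only.

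## 1. Introduction

Controllers for stochastic systems over continuous spaces are often synthesised on a finite Markov decision process and then transferred to the original model. The cost of this approach is governed by the number of abstract states. It is therefore of interest to know how much of this cost is inherent, and how much comes from the method used to certify the abstraction.

Haesaert, Soudjani and Abate [1] certify abstractions of general Markov decision processes (gMDP) by $\epsilon,\delta$-approximate simulation relations. Such a relation lets any strategy be refined with an error of at most $\gamma=1-(1-\delta)^{N+1}$ in the probability of output events over $N$ steps. Relations in both directions also ensure that the abstraction loses no behaviour of the concrete model.

In this work we compare the price of the hypothesis of this theorem with the price of its conclusion. For stable Gaussian systems with finitely many inputs and labels (Condition 1), the worst-case number of states drops from

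$$\Omega\big((N/\gamma)^n\big)\qquad\text{to}\qquad(\sqrt N/\gamma)^{\frac{2n}{n+3}+o(1)} .$$

In every fixed dimension the latter is sublinear in the horizon and subquadratic in $1/\gamma$. We prove that the exponent cannot be lowered if the abstraction has the same inputs as the system and stays accurate when some inputs are prescribed. Constants depend on the dimension throughout.

For labelled Markov chains, Bian and Abate [2] showed that the geometric error bound is attained in the worst case, and that it can be loose for particular pairs of models. Gridding [2, 3] uses about $(N/\gamma)^n$ states, and later work optimises the coupling inside the relation [4]. Under Lipschitz assumptions, first-order rates are known to be optimal for deterministic algorithms [5] and for quantised models [6]. Rust's random grids [7] attain the Monte Carlo rate, corresponding to $\gamma^{-2}$ states, for a given discounted objective. Size lower bounds have recently been obtained for abstractions of autonomous deterministic systems [8]. We know of no earlier matching bounds for policy refinement, in either $\gamma$ or $N$.

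The exponent $2n/(n+3)$ is that of approximating zonoids by zonotopes. The lower bound for that problem is due to Bourgain, Lindenstrauss and Milman [9], and upper bounds to Bourgain and Lindenstrauss [10], Matoušek [11] and Siegel [12]. Our one-step estimates adapt the arguments of [9, 10]. The main new work concerns the dynamics: one abstraction serves all specifications and horizons (Section 3), and an abstraction cannot use its memory to avoid the factor $\sqrt N$ (Section 4). Proofs are in the Appendix.

## 2. Finite abstractions of general Markov decision processes: problem setup

### 2.1 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $S^n$ for the unit sphere in $\mathbb R^{n+1}$. The vector $e$ is standard Gaussian on $\mathbb R^n$, with density $\varphi$. The total variation distance is $\sup_A|P(A)-P'(A)|$. We put
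$$\alpha=\frac{n+3}{2n}.$$
Positive constants $c,C$ may change from line to line. In lower bounds they depend only on $n$. In upper bounds they also depend on the parameters of Condition 1.

### 2.2 gMDP models and similarity relations

A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ evolves as $x(0)\sim\pi$ and $x(t+1)\sim\mathbb T(\cdot\mid x(t),u(t))$, with outputs $y(t)=h(x(t))$. Strategies may be randomised and may use all past states and inputs. Here $\mathbb Y$ is finite, and distinct outputs are at distance 1.

Following [1, Def. 9], $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ means that there are a relation $\mathcal R\subseteq\mathbb X_1\times\mathbb X_2$ and an interface, mapping $(u_1,x_1,x_2)$ to a randomised input of $\mathbf M_2$, with the following properties. All objects are required to be measurable.

1. Related states have outputs within distance $\epsilon$.
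2. For related states and any $u_1$, the transition laws under $u_1$ and under the interface have a coupling that gives $\mathcal R$ mass at least $1-\delta$.
3. The initial laws also have such a coupling.

**Condition 1.** The concrete model is
$$x(t+1)=f(x(t),u(t))+e(t),\qquad x(t)\in\mathbb R^n,$$
with independent $e(t)\sim\mathcal N(0,\Sigma)$ and $\Sigma$ positive definite. The sets $\mathbb U,\mathbb Y$ are finite and $h$ is Borel. Each $f(\cdot,u)$ is $C^2$ with bounded first and second derivatives. For some norm, some $a<1$ and some $b_0$,
$$\|f(x,u)\|\le a\|x\|+b_0,\qquad\|f(x,u)-f(x,u')\|\le b_0 .$$
Finally, $\pi$ is a point mass in $\{|x|\le b_0\}$, or has a density at most $b_0\exp(-|x|^2/b_0)$.

### 2.3 Two-sided refinement: problem statement

**Definition 1 (Refinement errors).** Let $d^0_N(\hat{\mathbf M},\mathbf M)$ be the Hausdorff distance, in total variation, between the sets of laws of $(y(0),\dots,y(N))$ attainable in the two models.

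Suppose the models share the input set $\mathbb U$. A *schedule* is a sequence of non-empty sets $\mathbb U_0,\dots,\mathbb U_{N-1}\subseteq\mathbb U$, and a strategy is *admissible* if $u(t)\in\mathbb U_t$ for all $t$. Let $d_N(\hat{\mathbf M},\mathbf M)$ be the maximum, over schedules, of the same distance computed with admissible strategies.

Thus $d^0_N<\gamma$ implies that every strategy for either model can be refined to the other, with error below $\gamma$ on all output events. The stronger bound $d_N<\gamma$ says that this remains true when inputs are prescribed or forbidden at given times. Both errors are non-decreasing in $N$.

If $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ and $\mathbf M\preceq^\delta_\epsilon\hat{\mathbf M}$ with $\epsilon<1$, then [1, Thm. 3] gives
$$d^0_N(\hat{\mathbf M},\mathbf M)\le1-(1-\delta)^{N+1}.\tag{1}$$
For identity interfaces, as used with grids, the same argument bounds $d_N$. We seek the least number of states that achieves a given error, with and without recourse to (1).

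## 3. Abstractions based on quadrature

### 3.1 Construction

We choose a finitely supported measure $\nu$ that approximates Lebesgue measure on a large bounded set. Its atoms are abstract states and keep their labels. In coordinates where $\Sigma=I$, the abstract kernel is
$$\hat{\mathbb T}(dx'\mid x,u)=\frac{\varphi(x'-z)\,\nu(dx')}{Z(z)},\qquad z=f(x,u),\quad Z(z)=\int\varphi(x'-z)\,\nu(dx').\tag{2}$$
Kernels of this form go back to [7, 14]. The gain comes from the choice of $\nu$.

On each label, a value function is a maximum of smooth functions, so it is nearly affine on most small cells. We therefore draw $\nu$ at random while preserving local masses and barycentres, as in [10]. Randomised quadrature of convex functions is also studied in [13]. The resulting one-step error is proportional to local standard deviations of the value function. A total-variance argument, of the kind used in [15], then gives growth like $\sqrt N$.

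### 3.2 Refinement error

**Theorem 1 (Upper bound).** *Let $\mathbf M$ satisfy Condition 1 and let $0<\eta\le1/2$. There is a gMDP $\hat{\mathbf M}$ with input set $\mathbb U$ and at most*
$$\eta^{-2n/(n+3)}\exp\big(C\sqrt{\log(1/\eta)}\big)$$
*states such that $d_N(\hat{\mathbf M},\mathbf M)<\eta\sqrt N$ for every $N\ge1$.*

The choice $\eta=\gamma/\sqrt N$ gives the size announced above.

**Example 1.** Take the building model in the first case study of [1], with a finite input grid and with membership of the target set as output. It satisfies Condition 1 with $n=3$. Hence $(\sqrt N/\gamma)^{1+o(1)}$ states suffice, where the grid estimate is about $(N/\gamma)^3$. The second case study has degenerate noise and is not covered.

## 4. Lower bounds

### 4.1 A model with two inputs

**Example 2.** Let $\mathbf M^*$ have $\mathbb U=\{0,1\}$, $\pi=\mathcal N(0,I)$, $\Sigma=I$, and
$$f(x,u)=u\,(\tanh x_1,\dots,\tanh x_n),\qquad h(x)=\big(\mathbf 1_{x_1>0},\dots,\mathbf 1_{x_n>0},\mathbf 1_{|x_1|>1}\big).$$
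This model satisfies Condition 1. All abstractions below have outputs in $\mathbb Y=\{0,1\}^{n+1}$.

### 4.2 Abstractions certified by simulation relations

**Theorem 2.** *Let $\hat{\mathbf M}$ have $K$ states and any input set. If $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M^*$ and $\mathbf M^*\preceq^\delta_\epsilon\hat{\mathbf M}$, with $\epsilon<1$ and $\delta>0$, then $K\ge c\delta^{-n}$. In particular, if (1) certifies an error $\gamma\le1/2$, then $K\ge c(N/\gamma)^n$.*

This covers $\epsilon,\delta$-bisimulation, and every choice of relations, liftings and interfaces.

### 4.3 Abstractions with small refinement error

We first consider a single step, without schedules.

**Theorem 3 (Dependence on the accuracy).**

*(a) If $\hat{\mathbf M}$ has two inputs and $K$ states, then $d^0_1(\hat{\mathbf M},\mathbf M^*)\ge cK^{-\alpha}$.*

*(b) For each $0<\gamma\le1/2$, the initial law of $\mathbf M^*$ can be replaced by one with density at most $2\varphi$ so that the following holds. Every finite gMDP with $d^0_1<\gamma$, whatever its input set, has at least $c\gamma^{-2n/(n+3)}/\log(1/\gamma)$ state–input pairs.*

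Part (a) uses the spherical-harmonic method of [9]. Part (b) is a packing argument, akin to the entropy bounds in [16].

These one-step errors need not add up over time. An abstraction may randomise between different approximations. Moreover, a strategy knows the specification, and could use early inputs to tell the abstraction where accuracy will be needed later. The next result shows that, under schedules, such devices save at most logarithmic factors.

**Theorem 4 (Joint dependence on horizon and accuracy).** *Let $N\ge1$, $0<\gamma\le1/16$ and $\lambda=\sqrt N/\gamma$. If $\hat{\mathbf M}$ has input set $\{0,1\}$ and $K$ states, and $d_N(\hat{\mathbf M},\mathbf M^*)<\gamma$, then*
$$K\ge c\,\big(\lambda/\log^2\lambda\big)^{2n/(n+3)}.$$

The proof frees one input every $O(\log\lambda)$ steps. The objective of each decision is a hash of the outputs generated since the previous one. A model with few states retains almost no information about this hash, a principle familiar from derandomisation [17]. A minimax argument over occupation measures then extracts zonotopes whose errors do add up.

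## 5. Conclusions

For stable, finitely labelled Gaussian systems we have determined the worst-case size exponent of two-sided policy refinement under input schedules. It is polynomially smaller, in both horizon and accuracy, than what approximate similarity relations can certify.

The upper bound is an existence result. Its refined strategies come from a minimax argument, and we give no efficient interface for them. We leave open whether schedules can be dropped from Theorem 4, as well as the subpolynomial gap between Theorems 1 and 4.

## Appendix A. Proofs of Theorems

### A.1 A quadrature lemma

Let $I$ be a unit cube and $I^+$ the concentric cube of side $2n+1$. Call $F$ *$A$-regular* if, on $I^+$, it is $A$-Lipschitz and $F+A|x|^2/2$ is convex. This holds when the gradient and Hessian of $F$ are bounded by $A$, and it is preserved by finite maxima.

**Lemma 1.** *Let $\mu$ be a measure on a Borel set $P\subseteq I$, with density at most 1 and mass $p>0$. Let $k\ge1$ be an integer and $\beta=k^{-(n+3)/2}$. Let $\mathcal F$ be a family of 1-regular functions, covered by $M$ balls of radius $\beta$ in the uniform norm on $I$. Then there is a positive measure $\nu$ of mass $p$, carried by at most $2(n+1)k^n$ points of $P$, such that*
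$$\Big|\int F\,d(\nu-\mu)\Big|\le C\beta\sqrt{p\log(4M)}\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Since $p\le\sqrt p$, we may replace $\mathcal F$ by a $2\beta$-net consisting of at most $M$ of its members. Divide $I$ into $k^n$ equal cells, named by their centres $o$. For $F\in\mathcal F$, let $r_o$ be its uniform distance on the cell from the affine functions. Clearly $r_o\le C/k$. We claim that $\sum_or_o\le Ck^{n-2}$.

Centre $I$ at the origin and put $G=F+|x|^2/2$. This changes each $r_o$ by $O(k^{-2})$. The cell lies in the convex hull of the points $o\pm n\mathbf e_i/k\in I^+$. So if $\ell$ is an affine function supporting $G$ at $o$, then on the cell
$$0\le G-\ell\le\sum_i\big[G(o+n\mathbf e_i/k)+G(o-n\mathbf e_i/k)-2G(o)\big].$$
Along a row of cells in direction $i$, the $i$-th bracket telescopes to at most $2n$ differences of size $O(1/k)$. There are $k^{n-1}$ such rows, which proves the claim. Hence $\sum_or_o^2\le Ck^{n-3}$.

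Cut $P$ into at most $2k^n$ pieces, each inside a cell and of mass at most $pk^{-n}$. By moving mass a distance at most $\beta$ within pieces, make $\mu$ finitely supported. This changes each integral by at most $\beta p$.

On one piece, consider the positive measures on this finite support that have the same mass and barycentre as $\mu$. They form a polytope whose vertices have at most $n+1$ atoms. Write $\mu$ on the piece as a convex combination of vertices and draw one accordingly, independently for different pieces. Let $\nu$ be the sum of the draws.

The error on a piece of mass $m$ in cell $o$ has mean zero and modulus at most $2mr_o$. Each cell has mass at most $k^{-n}$, so
$$\sum_{\text{pieces}}m^2r_o^2\le pk^{-2n}\sum_or_o^2\le Cp\beta^2 .$$
Hoeffding's inequality and a union bound finish the proof. ∎

### A.2 Proof of Theorem 1

Change coordinates so that $\Sigma=I$. It suffices to treat small $\eta$. Put $L=\log(1/\eta)$ and $\tau=\eta^4$, and write $X\lesssim Y$ for $X\le\exp(C\sqrt L)\,Y$. Let
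$$k=\big\lceil(\exp(C_1\sqrt L)/\eta)^{2/(n+3)}\big\rceil,\qquad\beta=k^{-(n+3)/2},$$
with $C_1$ to be fixed in Step 3. For small $\eta$ we have $\beta\ge\eta^2$. The constants hidden in $\lesssim$ do not depend on $C_1$.

Choose $R=C\sqrt L$ so that $\mathbb P(|e|>R)\le\tau^2$ and $\pi(|x|>R)\le\tau^2$. Let $\mathcal D$ be the union of the half-open unit lattice cubes meeting $\{\|x\|\le CR\}$. Since $a<1$, for large $C$ this set contains the balls of radius $R$ around $0$ and around every $f(x,u)$ with $x\in\mathcal D$.

A *patch* is a set $P=I\cap h^{-1}(y)$ of volume $p_P>0$, where $I$ is one of these cubes. There are $O(R^n)\lesssim1$ patches.

**Step 1: Gaussian smoothing.** For Borel $W:\mathbb R^n\to[0,1]$, let $Q_W(z)$ and $\sigma_W(z)^2$ be the mean and variance of $W(z+e)$. For a multi-index $\mathbf m\ne0$, with Hermite polynomial $\mathrm{He}_{\mathbf m}$,
$$|\partial^{\mathbf m}Q_W(z)|=\big|\mathbb E[(W(z+e)-Q_W(z))\,\mathrm{He}_{\mathbf m}(e)]\big|\le\sqrt{\mathbf m!}\;\sigma_W(z).\tag{3}$$
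If $|z-z'|\le C$, then $\varphi(x-z')\lesssim\varphi(x-z)$ for $|x-z'|\le R$. Integrating $(W-Q_W(z))^2$ gives
$$\sigma_W(z')\lesssim\sigma_W(z)+\tau.\tag{4}$$

**Step 2: the abstract states.** Consider all functions
$$V(x)=\max_{u\in\mathbb U'}Q_W(f(x,u)),\qquad F(x)=\varphi(x-z)\,(V(x)^j-q),\tag{5}$$
where $W$ is as above, $\emptyset\ne\mathbb U'\subseteq\mathbb U$, $z\in\mathcal D$, $q\in[0,1]$ and $j\in\{1,2\}$.

By (3), on each cube $Q_W$ is within $C2^{-d}$ of its Taylor polynomial of degree $d$, whose coefficients are at most 1 in modulus. Take $d=O(L)$, and round the coefficients, $z$ and $q$. It follows that both families in (5) have, on $\mathcal D$, covering numbers $\exp(L^{O(1)})$ at any radius that is a fixed power of $\eta$.

Fix $C_2$ with $\tau\varphi(x-z)\ge\eta^{C_2}$ for all $x,z\in\mathcal D$. On each patch, apply Lemma 1 to Lebesgue measure and to all quotients $F/A$ for which $F$ is $A$-regular and $A\ge\eta^{C_2}$. The covering estimate holds for these quotients too. We obtain a measure $\nu_P$ of mass $p_P$ such that, for all these $F$ and $A$,
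$$\Big|\int F\,d\nu_P-\int_PF\,dx\Big|\lesssim A\beta\sqrt{p_P}.\tag{6}$$
Use $\nu=\sum_P\nu_P$ in (2).

If $\pi$ is a point mass, add that point as a state and put $\hat\pi=\pi$. Otherwise apply Lemma 1 on each patch to $\pi/b_0$ and the functions $V/C$, which are 1-regular by (3). Multiply the resulting measures by $b_0$, add their atoms as states, and place the missing mass, at most $\tau^2$, on any state. This defines $\hat\pi$. There are $O(R^nk^n)$ states, as required.

**Step 3: one transition.** Consider a function of the form
$$W(x)=\max_{u\in\mathbb U'}Q_{W^{h(x)}}(f(x,u)),\tag{7}$$
with Borel $W^y:\mathbb R^n\to[0,1]$ for $y\in\mathbb Y$. Put $s(x)=\min_{u\in\mathbb U}\sigma_{W^{h(x)}}(f(x,u))$. We claim that for some $\beta'\lesssim\beta$, at every abstract state $x$ and input $u$, with $z=f(x,u)$,
$$|(\hat\pi-\pi)W|\le\beta',\qquad|(\hat{\mathbb T}-\mathbb T)(W^j)|\le\beta'\Big[\big(\sigma_W(z)^2+\hat{\mathbb T}(s^2)\big)^{1/2}+\tau\Big]\quad(j=1,2).\tag{8}$$
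Here $W^j$ is the $j$-th power, and measures act on functions by integration. The first bound follows from the construction of $\hat\pi$.

For the second, put $q=\mathbb T(W^j)$. For a patch $P=I\cap h^{-1}(y)$ define
$$\varphi_P=\inf_I\varphi(\cdot-z),\qquad m_P=\inf_P|W^j-q|,\qquad s_P=\tau+\inf_Ps .$$
By Condition 1, the set $f(I^+\times\mathbb U)$ has bounded diameter. So by (3) and (4), each function $Q_{W^y}(f(\cdot,u'))^j$ has gradient and Hessian $\lesssim s_P$ on $I^+$.

Discard the inputs $u'\in\mathbb U'$ that attain the maximum nowhere on $I^+$. Each remaining function differs from $q$ by $\lesssim m_P+s_P$ on $I^+$. Also $\varphi(\cdot-z)$ and its first two derivatives are $\lesssim\varphi_P$ there. Thus $\varphi(\cdot-z)(W^j-q)$ agrees on $P$ with an $A$-regular function $F$ from (5), where
$$\eta^{C_2}\le A\lesssim\varphi_P(m_P+s_P).$$

The Lebesgue integral of $\varphi(\cdot-z)(W^j-q)$ vanishes, and the part outside $\mathcal D$ is at most $\tau^2$ in modulus. Summing (6) and applying Cauchy–Schwarz gives
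$$Z(z)\,|(\hat{\mathbb T}-\mathbb T)(W^j)|\lesssim\beta\Big(\sum_Pp_P\varphi_P(m_P^2+s_P^2)\Big)^{1/2}+\tau^2 .$$
The two sums satisfy
$$\sum_Pp_P\varphi_Pm_P^2\le\operatorname{Var}\big(W(z+e)^j\big)\le4\sigma_W(z)^2,\qquad\sum_Pp_P\varphi_Ps_P^2\le Z(z)\,\hat{\mathbb T}\big((s+\tau)^2\big),$$
the latter because $\nu(P)=p_P$.

Finally, (6) with $V=1$ and $q=0$ gives $|Z(z)-1|\lesssim\beta$. Fix $C_1$ so large that $Z(z)\in[1/2,2]$ and $\beta'\le\eta/20$. Since $\tau\le\beta$, this proves (8).

**Step 4: accumulation over time.** We may assume $N\le\eta^{-2}$, because $d_N\le1$. Fix a schedule and a payoff $\psi:\mathbb Y^{N+1}\to[0,1]$. Define the concrete value functions by
$$W_N(y_{0:N-1};x)=\psi(y_{0:N-1},h(x)),\qquad W_t(y_{0:t-1};x)=\max_{u\in\mathbb U_t}Q_{W_{t+1}(y_{0:t-1},h(x);\,\cdot)}(f(x,u)).$$
Each has the form (7), with constant $W^y$ and $s=0$ when $t=N$. The optimal value in $\mathbf M$ is $\pi W_0$.

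Run $\hat{\mathbf M}$ under any admissible strategy, and suppress the output history in the notation. With $z_t=f(x(t),u(t))$, put
$$v_t=W_t(x(t)),\qquad q_t=Q_{W_{t+1}}(z_t)\le v_t,\qquad\sigma_t=\sigma_{W_{t+1}}(z_t),\qquad\sigma_N=0 .$$
Let $\Delta_t^{(j)}=(\hat{\mathbb T}-\mathbb T)(W_{t+1}^j)$, evaluated at $(x(t),u(t))$. Set $\Gamma=\sum_t\mathbb E\sigma_t^2$ and $E=\max_j\sum_t\mathbb E|\Delta_t^{(j)}|$.

The function $s$ attached to $W_{t+1}$ satisfies $s(x(t+1))\le\sigma_{t+1}$. So (8), Cauchy–Schwarz and $N\tau\le1$ give
$$E\le\beta'\big(\sqrt{2N\Gamma}+1\big).$$
On the other hand, $q_t\le v_t\le1$ gives
$$\sigma_t^2=\mathbb T\big((1-W_{t+1})^2\big)-(1-q_t)^2\le\hat{\mathbb T}\big((1-W_{t+1})^2\big)-(1-v_t)^2+2\Delta^{(1)}_t-\Delta^{(2)}_t .$$
Taking expectations and telescoping yields $\Gamma\le1+3E$. Since $\beta'\sqrt N\le1/20$, the two inequalities imply $\Gamma\le2$ and $E\le3\beta'\sqrt N$.

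Now
$$\mathbb E\psi=\hat\pi W_0+\sum_t\mathbb E(q_t-v_t)+\sum_t\mathbb E\Delta^{(1)}_t .$$
The middle sum is never positive, and it vanishes for the strategy that picks a maximiser in the recursion. The optimal values of the two models therefore differ by at most $4\beta'\sqrt N\le\eta\sqrt N/5$.

Both sets of attainable laws are convex, since a strategy can randomise at the start. By the minimax theorem, their Hausdorff distance is the supremum over $\psi$ of the absolute difference of the optimal values. ∎

### A.3 Geometry of Example 2

Let $\bar y=\mathbb Eh(e)$. In $\mathbf M^*$, the mean of $y(t+1)-\bar y$ given state $x$ and input $u$ is $u\,v(x)$, where
$$v(x)=\big(\chi_1(g_1),\dots,\chi_1(g_n),\chi_2(g_1)\big),\qquad g_i=\tanh x_i,$$
$$\chi_1(s)=\mathbb P(s+e_1>0)-\tfrac12,\qquad\chi_2(s)=\mathbb P(|s+e_1|>1)-\mathbb P(|e_1|>1).$$
The determinant of $(\partial_1v,\dots,\partial_nv,v)$ is a non-zero multiple of $(\chi_1'\chi_2-\chi_1\chi_2')(g_1)$. The analytic functions $\chi_1$ and $\chi_2$ vanish at 0 to orders exactly one and two. The determinant is therefore non-zero for small $x_1\ne0$.

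Consequently $v/|v|$ maps some open set $\Omega$ diffeomorphically onto a cap $\mathcal C\subset S^n$. By passing to a smaller cap we arrange the following.

- On $\Omega$ we have $|v|\ge c$, and the image of $\pi|_\Omega$ has a density between $c$ and $C$ on $\mathcal C$.
- The cap $\mathcal C$ is disjoint from $-\mathcal C$.
- $\pi(v/|v|\in\pm\mathcal C)\le1/2$. This is possible because a law has only countably many atoms.

For a finite measure $\mu$ on $S^n$, put $\Phi_\mu(\theta)=\int|\langle\theta,\xi\rangle|\,\mu(d\xi)$. Let $\mu^*$ be the image of $|v|\,d\pi$ under $v/|v|$, and write $\Phi=\Phi_{\mu^*}$. With $H(\theta)=\int\langle\theta,v\rangle_+\,d\pi$, we have $H(\theta)+H(-\theta)=\Phi(\theta)$.

For each $k\ge1$, fix $8k$ disjoint caps in $\mathcal C$ of radius $\varrho=ck^{-1/n}$.

**Lemma 2.** *Let $\mu,\nu$ be finite positive measures on $S^n$. Suppose that $\mu$ dominates $c$ times surface measure on $k$ of these caps, and that $\nu$ vanishes on the same caps and their antipodes. Then $\max_{S^n}|\Phi_\mu-\Phi_\nu|\ge c'k^{-\alpha}$.*

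*Proof.* Let $G\ge0$ be the even sum of standard smooth bumps of height one on these caps and their antipodes. Then $\int G\,d(\mu-\nu)\ge c$. The $L^2$ Sobolev norm of $G$ of integer order $j$ is at most $C_j\varrho^{-j}$. By interpolation, its norm of order $(n+3)/2$ is at most $Ck^\alpha$.

We use the classical fact that the operator with kernel $|\langle\theta,\xi\rangle|$ multiplies spherical harmonics of even degree $j$ by a non-zero scalar, of modulus comparable to $(1+j)^{-(n+3)/2}$ (see [9] and [18, §3.4]). It gives $G(\xi)=\int|\langle\theta,\xi\rangle|\,\tilde G(\theta)\,d\theta$ with $\|\tilde G\|_{L^2}\le Ck^\alpha$. By Fubini's theorem,
$$c\le\int\tilde G\,(\Phi_\mu-\Phi_\nu)\,d\theta\le Ck^\alpha\max|\Phi_\mu-\Phi_\nu| .\qquad∎$$

Any $K$ lines through the origin meet at most $K$ of the caps. Taking $k=K$, we obtain for all $d_1,\dots,d_K\in\mathbb R^{n+1}$
$$\max_{\theta\in S^n}\Big|\sum_i|\langle\theta,d_i\rangle|-\Phi(\theta)\Big|\ge cK^{-\alpha}.\tag{9}$$

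For a finite model $\hat{\mathbf M}$, we write $r(i,u)$ for the mean of $y(t+1)-\bar y$ given state $i$ and input $u$.

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Related states have equal outputs. So the coupling of two transition laws forces the mean next outputs to be within $C\delta$ of each other.

Let $G$ be the set of abstract states that are related to some concrete state under $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M^*$. Then $\hat\pi(G)\ge1-\delta$. If $i\in G$ is related to $x_i$, then all vectors $r(i,u)$ lie within $C\delta$ of a line $\ell_i$ containing $0$ and $v(x_i)$.

Under $\mathbf M^*\preceq^\delta_\epsilon\hat{\mathbf M}$, the initial coupling shows that the points $x$ related to some $i\in G$ have $\pi$-measure at least $1-2\delta$. Applying the input 1 at such a point shows that $v(x)$ is within $C\delta$ of a mixture of the $r(i,u)$, hence within $2C\delta$ of $\ell_i$.

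For a given line, the points of $\Omega$ with this property have measure at most $C\delta^n$. Therefore $\pi(\Omega)-2\delta\le CK\delta^n$. This gives $K\ge c\delta^{-n}$ for small $\delta$, and the bound is trivial otherwise. Finally, $1-(1-\delta)^{N+1}\le\gamma\le1/2$ implies $\delta\le2\gamma/N$. ∎

*Proof of Theorem 3.* The largest attainable mean of $\langle\theta,y(1)-\bar y\rangle$ is $H(\theta)$ in the concrete model. In the abstraction it is
$$\hat H(\theta)=\sum_i\max_u\langle\theta,\hat\pi(i)r(i,u)\rangle .$$
Hence $|\hat H-H|\le Cd^0_1$ on $S^n$.

(a) With two inputs, $\hat H(\theta)+\hat H(-\theta)=\sum_i\hat\pi(i)|\langle\theta,r(i,1)-r(i,0)\rangle|$. Apply (9).

(b) We may assume that $\gamma$ is small. By the Gilbert–Varshamov bound, there are $\exp(ck)$ subsets $J$ of the $8k$ caps whose pairwise symmetric differences have size at least $2k$. Let $\pi_J$ be $\pi$ conditioned on $v/|v|$ avoiding the caps in $J$ and their antipodes. Its density is at most $2\varphi$.

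For two such sets, one contains at least $k$ caps missing from the other. By Lemma 2, the functions $H_J$ defined with $\pi_J$ in place of $\pi$ are $ck^{-\alpha}$-separated. Take $k=\lfloor c''\gamma^{-1/\alpha}\rfloor$, with $c''$ small enough that this separation is a large multiple of $\gamma$.

Suppose that every $J$ admits an abstraction with at most $S$ state–input pairs. Round each vector $\hat\pi(i)r(i,u)$ to within $\gamma/S$, which changes $\hat H$ by at most $\gamma$. At most $S^2(CS/\gamma)^{(n+1)S}$ functions result, and distinct $J$ give distinct functions. Thus $S\log(CS/\gamma)\ge ck$. Since $k\le\gamma^{-2}$, it follows that $S\ge ck/\log(1/\gamma)$. ∎

### A.5 Proof of Theorem 4

Put $\Lambda=\log\lambda$. We may assume $K\le\lambda^2$. Fix a symmetric $\lambda^{-1}$-net $\mathcal S\subset S^n$ that contains all $\pm\mathbf e_j$ and has at most $C\lambda^n$ points. Choose $m=\lceil C\Lambda\rceil$ so large that
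$$\xi:=(K2^{-m/2})^{1/2}\quad\text{satisfies}\quad N^2K|\mathcal S|\,\xi\le\gamma.\tag{10}$$
Let $B=\lfloor N/(m+2)\rfloor$. If $B=0$, then $N\le C\Lambda$ and the result follows from Theorem 3(a). So assume $B\ge1$, in which case $B\ge cN/\Lambda$.

**Step 1: the schedule and the tests.** Block $b\in\{1,\dots,B\}$ starts at time $t_b=(b-1)(m+2)$. The input is free at the *decision times* $t_b+m+1$, and is forced to 0 at all other times. The *word* $w_b\in\{0,1\}^m$ consists of the first output bits at times $t_b+1,\dots,t_b+m$.

A *test* is a sequence of maps $\Theta_b:\{0,1\}^m\to\mathcal S\cup\{0\}$. It assigns to block $b$ the score
$$s_b=\langle\theta_b,\,y(t_b+m+2)-\bar y\rangle-H(\theta_b),\qquad\theta_b=\Theta_b(w_b).$$
Scores are functions of the outputs, and $|s_b|\le c_0$ for a constant $c_0\ge1$.

In $\mathbf M^*$, the states at times $t_b+1,\dots,t_b+m+1$ are independent standard Gaussians, independent of the past. Hence the partial sums of the scores form a supermartingale under every admissible strategy. They form a martingale under the *greedy* strategy, which plays 1 at a decision time exactly when $\langle\theta_b,v(x)\rangle>0$.

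For use in Azuma's maximal inequality, fix $A=C\sqrt{B\Lambda}\ge c_0$ such that
$$2KB\exp\big(-A^2/(8c_0^2B)\big)\le\gamma.\tag{11}$$

**Step 2: hiding $\theta_b$ from the abstract state.** Let $P(q;w,i)$ be the probability that $\hat{\mathbf M}$, starting a block in state $q$, emits the word $w$ and is in state $i$ at the decision time. Call $w$ *heavy* if $\sum_iP(q;w,i)>2^{-m/2}$ for some $q$, and *light* otherwise.

There are at most $K2^{m/2}$ heavy words. In $\mathbf M^*$, one of them occurs with probability at most $B\xi^2\le\gamma$. In $\hat{\mathbf M}$, under any admissible strategy, this probability is therefore at most $2\gamma$.

Put $P(q,i)=\sum_{w\text{ light}}P(q;w,i)$. For every law $\nu$ on $\mathcal S\cup\{0\}$ there is a map $\Theta^\nu$ such that
$$\Big|\sum_{w\text{ light},\ \Theta^\nu(w)=\theta}P(q;w,i)-P(q,i)\,\nu(\theta)\Big|\le\xi\qquad\text{for all }q,i,\theta.\tag{12}$$
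Indeed, draw the values of $\Theta^\nu$ independently from $\nu$. The expected sum of the squared deviations is at most $\sum_{q,i}\sum_{w\text{ light}}P(q;w,i)^2\le\xi^2$.

**Step 3: exceptional states.** Call $(b,q)$ *rich* if, for some test and some admissible strategy started from $q$ at time $t_b$, one of the sums $s_b+\dots+s_{b'}$ exceeds $A$ with probability at least $1/2$.

Fix one such test for each rich pair, and let $\mathcal E$ be the union of the corresponding output events. By (11), $\mathcal E$ has probability at most $\gamma$ in $\mathbf M^*$, and so at most $2\gamma$ in $\hat{\mathbf M}$, under all admissible strategies. Any abstract strategy can be modified to switch, at the first rich pair it meets, to the strategy witnessing richness. It follows that every admissible strategy meets a rich pair with probability at most $4\gamma$.

A *stopped run* is an admissible run of $\hat{\mathbf M}$ together with a non-anticipating, possibly randomised, stopping rule. The rule must stop at a rich pair and on completion of a heavy word. Otherwise it may stop only at the start of a block. Stopping affects only the bookkeeping, and the process itself continues. Let $S^*$ be the total score of the blocks completed before stopping.

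We claim that, for any test,
$$\mathbb P(\text{stop})\le9\gamma\quad\Longrightarrow\quad\mathbb ES^*\le C\gamma A\Lambda.\tag{13}$$
A block entered without stopping starts from a pair that is not rich. From there, the conditional probability of gaining more than $A$ is below $1/2$. Iterating gives $\mathbb P(S^*>j(A+c_0))\le2^{-j}$.

Take $j=\lceil\log_2(B/\gamma)\rceil$ and $A'=j(A+c_0)\le CA\Lambda$. Let $[\cdot]$ denote truncation to $[-A',A']$, and let $S=\sum_bs_b$. Then
$$\mathbb E\,S^*\le\mathbb E\,[S^*]+c_0\gamma\le\mathbb E\,[S]+18\gamma A'+c_0\gamma .$$
The mean of $[S]$ is within $2\gamma A'$ of its mean under some admissible strategy for $\mathbf M^*$. There $S$ is at most its martingale part, whose truncation has mean at most $2c_0\gamma$ by (11). This proves (13).

**Step 4: flows.** A *flow* is an array $\rho_b(i,u)\ge0$ for which there exist $\zeta_b(q)\ge0$, vanishing on rich pairs, such that
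$$\mu_b(i):=\rho_b(i,0)+\rho_b(i,1)=\sum_q\zeta_b(q)P(q,i),$$
$$\zeta_1\le\hat\pi,\qquad\zeta_{b+1}(q)\le\sum_{i,u}\rho_b(i,u)\,\hat{\mathbb T}(q\mid i,u),\qquad|\mu_B|\ge1-8\gamma .$$
Here $|\mu_b|$ denotes total mass. It is non-increasing in $b$, so $|\mu_b|\ge1/2$. Flows form a compact convex set.

A run that is stopped with probability at most $8\gamma$ defines a flow. Namely, $\rho_b(i,u)$ is the probability of reaching the $b$-th decision unstopped, in state $i$, and playing $u$.

Put $d_i=r(i,1)-r(i,0)$ and $\kappa=1/(4(n+1))$, and define
$$\omega_b(i)=\min\Big\{\mu_b(i),\frac{\rho_b(i,0)}\kappa,\frac{\rho_b(i,1)}\kappa\Big\},\qquad D_b(\rho,\theta)=\sum_i\omega_b(i)|\langle\theta,d_i\rangle|-|\mu_b|\,\Phi(\theta).$$
The function $D_b$ is continuous and concave in $\rho$, and even and $C$-Lipschitz in $\theta$.

**Step 5: no flow scores too much.** We claim that every flow satisfies
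$$\sum_bM_b\le C\gamma A\Lambda,\qquad M_b:=\max_{\theta\in\mathcal S\cup\{0\}}D_b(\rho,\theta)\ge0.\tag{14}$$
Let $\vartheta_b$ be a maximiser. Use the test $\Theta^{\nu_b}$, where $\nu_b$ puts mass $\kappa$ on each of $\pm\vartheta_b$ and mass $1-2\kappa$ on $0$.

First suppose that (12) holds with zero error. At the start of block $b$, stop at random so as to thin the mass arriving at each $q$ to $\zeta_b(q)$. At a decision state $i$ with $\mu_b(i)>0$, we shall play 1 with overall probability $p=\rho_b(i,1)/\mu_b(i)$.

If $\vartheta_b=0$, do so directly. Otherwise call favourable the one of $\pm\vartheta_b$ that has the larger inner product with $d_i$, breaking ties arbitrarily, and play 1 with the following probabilities.

| | $\theta_b$ favourable | $\theta_b=0$ | $\theta_b$ unfavourable |
|---|---|---|---|
| $p\le\kappa$ | $p/\kappa$ | $0$ | $0$ |
| $\kappa<p<1-\kappa$ | $1$ | $(p-\kappa)/(1-2\kappa)$ | $0$ |
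| $p\ge1-\kappa$ | $1$ | $1$ | $1-(1-p)/\kappa$ |

After stopping, play 0. By induction this run has flow $\rho$. The favourable and unfavourable probabilities differ by $\omega_b(i)/\mu_b(i)$, and the terms $\langle\theta_b,r(i,0)\rangle$ cancel by symmetry. Hence $\mathbb ES^*=\kappa\sum_bM_b$.

Now apply the same rules to the true process. By (12) and (10), the joint law of the block-start states, decision states, directions, inputs, scores and stops changes by at most $BK|\mathcal S|\xi\le\gamma/B$ in total variation. So the stopping probability is at most $9\gamma$, and $\mathbb ES^*$ changes by at most $2c_0\gamma$. Then (13) gives (14).

**Step 6: some flow scores enough.** Let $\nu^0$ be uniform on $\{\pm\mathbf e_j\}$. For arbitrary symmetric laws $\nu'_b$ on $\mathcal S$, put $\nu_b=(\nu^0+\nu'_b)/2$ and use the test $\Theta^{\nu_b}$. Choose an admissible abstract strategy whose output law is within $\gamma$ of that of the greedy strategy.

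Besides the compulsory stops, stop once a partial sum of the scores exceeds $A$ in modulus. By (11), this last event has probability at most $2\gamma$ in $\hat{\mathbf M}$. The total stopping probability is at most $8\gamma$, so the run defines a flow $\rho$.

The score stopped by the last rule alone is a function of the outputs. It is bounded by $2A$ and has mean zero in $\mathbf M^*$. In $\hat{\mathbf M}$ it differs from $S^*$ with probability at most $6\gamma$, and $|S^*|\le2A$. Therefore $\mathbb ES^*\ge-C\gamma A$.

Let $\mathcal E_{b,i}$ be the event of reaching the $b$-th decision unstopped and in state $i$, and let $u$ be the input played there. Block $b$ contributes to $\mathbb ES^*$ the amount
$$\sum_i\mathbb E\big[\langle\theta_b,r(i,0)\rangle-H(\theta_b)+u\langle\theta_b,d_i\rangle\,;\ \mathcal E_{b,i}\big].$$
By (12), $\mathbb P(\mathcal E_{b,i},\,\theta_b=\theta)$ is within $\xi$ of $\mu_b(i)\nu_b(\theta)$. The following statements thus hold up to a total error $O(K|\mathcal S|\xi)$. The first terms vanish, and the second terms sum to $-\frac12|\mu_b|\int\Phi\,d\nu_b$. The third term is at most
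$$\min\Big\{\tfrac12\mu_b(i)\int|\langle\theta,d_i\rangle|\,d\nu_b,\ \ \rho_b(i,1)|d_i|,\ \ \rho_b(i,0)|d_i|\Big\},$$
where the last bound follows by writing $u=1-(1-u)$.

The component $\nu^0$ ensures that $\frac12\int|\langle\theta,d_i\rangle|\,d\nu_b\ge\kappa|d_i|$. So this minimum is at most $\frac12\omega_b(i)\int|\langle\theta,d_i\rangle|\,d\nu_b$. Summing over blocks and using (10),
$$\sum_b\int D_b(\rho,\theta)\,\nu_b(d\theta)\ge-C\gamma A .$$

The left side is concave in $\rho$ and affine in $(\nu_b')$. By the minimax theorem, a single flow satisfies this inequality for all $(\nu'_b)$. For that flow, concentrate $\nu'_b$ on a minimiser of $D_b$ over $\mathcal S$ and its antipode. Since $\int D_b\,d\nu^0\le M_b$, we get
$$\sum_b\Big(M_b+\min_{\mathcal S}D_b\Big)\ge-C\gamma A.\tag{15}$$

**Step 7: conclusion.** We have $\max_{\mathcal S}|D_b|\le2M_b-\min_{\mathcal S}D_b$. So (14) and (15) give
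$$\sum_b\max_{\mathcal S}|D_b|\le C\gamma A\Lambda .$$
Apply (9) to the vectors $\omega_b(i)d_i/|\mu_b|$. Since $|\mu_b|\ge1/2$ and $\mathcal S$ is a $\lambda^{-1}$-net, each term on the left is at least $cK^{-\alpha}-C/\lambda$. Therefore
$$K^{-\alpha}\le\frac C\lambda+\frac{C\gamma\Lambda^{3/2}}{\sqrt B}\le\frac{C\Lambda^2}\lambda ,$$
which is the assertion. ∎
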